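# Multi-path Routing in Loss Networks with Declared Holding Times: Short Calls Can Replace Repacking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study admission control and multi-path routing in a fixed loss network with Poisson arrival rates of order $N$. Each call declares its holding time on arrival and pays per unit time, and holding times have finite means. We give a distributed algorithm that never moves or interrupts a call, and compare it with a controller that may repack all calls at every instant. If the holding times have densities bounded above and away from zero near the origin, the revenue gap is $O(N^{1/4}\ln^3N)$, uniformly over all link capacities. The exponent is optimal: on a critically loaded link with exponential holding times, every online policy falls at least $N^{1/4-o(1)}$ below the best schedule in hindsight. If the holding times merely can be arbitrarily small, the gap is $o(\sqrt N)$. This determines the $\sqrt N$ term of the optimal revenue for every such network. The $o(\sqrt N)$ gap is unattainable on a critically loaded link whose holding times are bounded away from zero.**

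## I. Introduction

The subject of this paper is the multi-path allocation problem

$$V(d)=\max_{x\ge0}\ \sum_{i=1}^{I}\sum_{j=0}^{J(i)}v_{ij}x_{ij}\tag{1}$$

$$\text{subject to }\sum_{j}x_{ij}=d_i\text{ for all }i,\qquad \sum_{i,j}E^l_{ij}x_{ij}\le R^l\text{ for all }l.\tag{2}$$

There are $d_i$ calls of class $i$, and link $l=1,\dots,L$ has capacity $R^l\ge0$. A class-$i$ call on path $j$ holds $E^l_{ij}\ge0$ units of link $l$ and earns $v_{ij}\ge0$ per unit time. Path $0$ stands for rejection, so $E^l_{i0}=v_{i0}=0$.

In a loss network the calls come and go, and each must be given a path once and for all when it arrives. This is the *optimal routing problem*, one of the motivating examples of Lin and Shroff [1]. They note that the optimal policy is hard to obtain, especially for general holding times. They therefore solve (1) at the mean demand and route in the resulting fixed proportions. With arrival rates of order $N$, this is optimal to first order [2], but it can lose order $\sqrt N$ per unit time.

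Known improvements to logarithmic loss require a nondegenerate linear program. Degeneracy, however, is what occurs when capacity is matched to demand. The optimal basis of (1) then changes with every fluctuation of $d$, and calls routed under one basis are still present under the next.

The load estimator of [1] assumes that each call announces its holding time. We show that this information can overcome the difficulty, while keeping the following features:

- No call is split, delayed, rerouted or interrupted.
- Sources act on their own calls and on feedback from their own paths.
- Links store three aggregate counters and no per-call information.

Our benchmark is the *repacking bound*, the revenue obtained by solving (1) afresh at every instant. It dominates even the policies that know the future. For a fixed network with finite mean holding times, the main contributions are as follows.

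1) If the holding-time densities lie between two positive constants near zero, a distributed algorithm comes within $O(N^{1/4}\ln^3N)$ of the repacking bound for all capacities (Proposition 5). It needs no traffic statistics beyond the scale $N$.

2) If zero belongs to the support of every holding-time distribution, suitable parameters give a gap of $o(\sqrt N)$ (Proposition 6). The $\sqrt N$ term of the optimal revenue is then an explicit Gaussian expectation, which depends on the holding times only through their means (Corollary 7).

3) On a critically loaded link with exponential holding times, every online policy has regret at least $N^{1/4}e^{-O(\sqrt{\ln N})}$ against the best non-preemptive schedule in hindsight (Proposition 10). Under the density condition, the worst-case regret exponent is therefore exactly $1/4$.

4) If the holding times on that link are bounded away from zero, even hindsight falls order $\sqrt N$ below the repacking bound (Proposition 11).

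Section II gives the model and related work. Section III describes the algorithm, Section IV analyzes it, and Section V contains the lower bounds.

## II. The Model and Related Work

The network starts empty. Calls of class $i$ arrive as a Poisson process of rate $N\lambda_i>0$. Their holding times are positive, with distribution $F_i$ and finite mean $1/\mu_i$. All arrivals and holding times are independent. Put $\rho_i=\lambda_i/\mu_i$.

A call that arrives at time $s$ with holding time $T$ is *alive* on $[s,s+T)$, whether or not it is admitted. Let $D_i(t)$ count the alive calls of class $i$. As $t\to\infty$, $D(t)$ converges in law to a vector $D$ of independent Poisson variables with means $N\rho_i$.

A *schedule* gives each call one path for its whole life and respects the capacities at all times. An *online policy* chooses this path on arrival, knowing the holding times of that call and of all earlier calls. Revenue is measured by the upper limit, as the horizon grows, of expected revenue per unit time.

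Let $W_{\rm on}$ be the supremum of this revenue over online policies. Let $W_{\rm off}$ be the revenue of the best schedule chosen in hindsight. Every schedule earns at rate at most $V(D(t))$ at time $t$, and $V$ is concave. Hence

$$W_{\rm on}\le W_{\rm off}\le W_{\rm rep}:=\mathbf E\,V(D)\le V(N\rho).\tag{3}$$

The last quantity is the static bound used in [1], [2].

We use two conditions, the first of which implies the second.

- **C1:** On some interval $(0,t_0)$, every $F_i$ has a density between constants $f_->0$ and $f_+<\infty$.
- **C2:** $F_i(t)>0$ for all $i$ and all $t>0$.

C1 covers exponential, hyperexponential and finite-mean Lomax holding times. C2 also covers gamma, Weibull and lognormal ones.

### A. Related Work

Kelly [3] surveys loss networks, including repacking. First-order optimal controls appear in [2], [4], [5], and in [6] for durations known on arrival. Hunt and Kelly [7] analyze critically loaded networks with fixed routing. Puhalskii and Reiman [8] study trunk reservation on a critically loaded link.

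The closest results concern reusable resources. Xie, Gurvich and Küçükyavuz [9] obtain logarithmic loss in overloaded networks under a nondegeneracy condition. Balseiro, Ma and Zhang [10] allow general durations. For discrete valuations, their stock-dependent policies lose $O(\ln^2N)$ from the static bound under nondegeneracy, and order $\sqrt N$ under degeneracy. Bray [11] finds a $\Theta(\ln N)$ gap between the online and offline values of an overloaded model. He suggests that degeneracy can put the offline value $\Omega(\sqrt N)$ below the static bound.

The policies of [9], [10] do not use declared holding times, and at a fixed nondegenerate load their bounds are smaller than ours. We know of no earlier $o(\sqrt N)$ regret bound against hindsight that holds at all loads. For resources that are never returned, comparison with the linear program at the realized demand gives bounded regret without nondegeneracy [12], [13]. Proposition 10 shows that this fails in our model.

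Several ingredients are borrowed. The proximal step and proportional routing are as in [1], and the binary prices are those of [14]. Rejected calls are kept in a fictitious system as in [4]. Non-preemptive policies that track a preemptive solution are known for many-server queues [15], where customers can wait.

## III. The Distributed Algorithm

Problem (1) may have many solutions, so we first select one. Let $\mathcal X(d)=\{x\ge0:\sum_jx_{ij}=d_i\text{ for all }i\}$, and let $|\cdot|$ be the Euclidean norm.

*Lemma 1:* There are a vector $\hat v$, constants $P,\gamma>0$ and a finite set $\mathcal F$, depending only on $(E,v)$, such that the following hold for all $d,R\ge0$.

1) With $\hat v$ in place of $v$, problem (1) has a unique solution $x^*(d)$. This solution is also optimal for $v$.

2) The map $x^*$ is Lipschitz, uniformly in $R$. Each $x^*_{ij}(d)$ equals $\phi\cdot d+\chi\cdot R$ for some $(\phi,\chi)\in\mathcal F$.

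3) The function $g(x)=\hat v\cdot x-P\sum_l((Ex)^l-R^l)^+$ satisfies $g(x^*(d))-g(x)\ge\gamma|x-x^*(d)|$ on $\mathcal X(d)$.

*Proof:* Add slack variables and write $z=(x,R-Ex)$. The constraints become equations of full row rank, together with $z\ge0$. The feasible set is nonempty and bounded. For a basis with basic solution $x^B$, and any revenue vector $w$, every solution of the equations satisfies

$$w\cdot(x^B-x)=\sum_{k\text{ nonbasic}}r_k(w)z_k .$$

The linear forms $r_k$ do not depend on $(d,R)$. None is identically zero, because $x$ determines the slacks. Choose $\hat v$ near $v$ so that, for all bases, no $r_k(\hat v)$ vanishes and every nonzero $r_k(v)$ keeps its sign.

Some feasible basis has all $r_k(\hat v)\ge0$. For this basis $r_k(\hat v)>0$ and $r_k(v)\ge0$, which proves part 1. The orthant is covered by finitely many closed convex sets, on each of which one such basis gives $x^*$. This proves part 2.

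Take $P=2\max|r_k(\hat v)|$, the maximum being over all bases. On $\mathcal X(d)$ only the slacks can be negative, so

$$g(x^*)-g(x)\ge\sum_{k\text{ nonbasic}}r_k(\hat v)|z_k| .$$

Part 3 follows because $x-x^*$ is one of finitely many linear functions of the nonbasic entries. ∎

Throughout, put

$$\nu=\ln N,\qquad h=N^{-1/2},\qquad \alpha=N^{1/4}\nu^2,\qquad \theta=\sqrt N\,\nu .$$

A call is *short* if its holding time is at most $\delta$, and *long* otherwise. Links reserve a margin $m$ against short calls. Under C1 we take

$$\delta=N^{-1/4}\nu,\qquad m=N^{1/4}\nu^3.\tag{4}$$

Under C2 we let $\delta\ge N^{-1/4}$ tend to zero slowly enough that the first relation below holds, and define $m$ by the second:

$$\int_{(0,\delta]}t\,dF_i(t)\ge \frac{\nu^2}{\sqrt N}\ \text{ for all }i,\qquad m=\sqrt N\,\delta^{1/4}.\tag{5}$$

In both cases the stationary mean number of alive short calls, $S_i=N\lambda_i\int_{(0,\delta]}t\,dF_i(t)$, exceeds $(J(i)+1)\theta$ for large $N$.

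Each call is first *assigned* a path, and is then admitted or *blocked*. Let $a_{ij}(t)$ and $b_{ij}(t)$ count the alive long and short calls assigned to $(i,j)$, including blocked ones. Put $n=a+b$ and $Z=Ea$. Let $U^l(t)$ be the load of admitted short calls on link $l$.

**Algorithm $\mathcal B$:**

B1) *Targets.* Start from $x=0$. At each time $t=h,2h,\dots$, link $l$ sets $q^l=P$ if $(Ex)^l>R^l$, and $q^l=0$ otherwise. Source $i$ then replaces $x_i$ by the maximizer of

$$\sum_j\Big(\hat v_{ij}-\sum_lE^l_{ij}q^l\Big)\xi_j-\frac1{2\alpha}|\xi-x_i|^2$$

over $\xi\ge0$ with $\sum_j\xi_j=D_i(t)$.

B2) *Long calls.* Assign a long call of class $i$ to path $j$ with probability proportional to $(x_{ij}-\theta)^+$. Use path $0$ if all these weights vanish.

B3) *Short calls.* Assign a short call of class $i$ to a path $j\ge0$ that minimizes $n_{ij}-x_{ij}$.

B4) *Admission.* Admit a long call if it fits on its path. Admit a short call if, with that call included, $Z^l+U^l\le R^l-m$ on every link of its path.

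Link $l$ stores only its true load, $Z^l+U^l$ and $(Ex)^l$. Each of these can be maintained from increments sent by the sources. Step B1 has no inner loop, and it runs once per order $\sqrt N$ arrivals.

*Remark:* Step B2 leaves room of order $\theta$ on every path that receives long calls. This room exceeds the fluctuations of demand, so the repacking optimum can be reached by moving short calls alone. Short calls soon end, and the algorithm obtains the same effect by sending their successors elsewhere.

## IV. Performance of the Algorithm

We write $A\lesssim B$ for $A\le cB$. Constants may depend on $E,v,\lambda,F$, but not on $N$, $R$ or time. A statement at time $t$ holds *with high probability* (w.h.p.) if, for any prescribed $p$, its constants can be chosen so that it fails with probability at most $N^{-p}$. This is required for all large $N$, and for all $t$ that are large given $N$.

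We begin with three supporting lemmas, valid under both (4) and (5).

*Lemma 2:* W.h.p., for all $s\le s'$ in $[t-1,t]$,

$$|D(s)-N\rho|\lesssim\sqrt{N\nu},\qquad |D(s')-D(s)|\lesssim\sqrt{N(s'-s)\nu}+\nu,\tag{6}$$

$$|x(s)-x^*(D(s))|\lesssim\alpha.\tag{7}$$

*Proof:* We prove (6) on the longer interval $[t-N,t]$. The numbers of class-$i$ calls that arrive and that end in $(s,s']$ are each Poisson. For large $t$, both means are within $1$ of $N\lambda_i(s'-s)$. Likewise $D_i(s)$ is Poisson with mean within $1$ of $N\rho_i$. Apply Chernoff's bound and a union bound on a grid of mesh $1/N$. W.h.p. each grid cell contains $O(\nu)$ events, so the estimates extend to all times.

For (7), write $x^*_k=x^*(D(kh))$ and $\varepsilon_k=|x(kh)-x_k^*|$. The vector $\hat v-E^Tq$ used in the next update is a supergradient of $g$ at $x(kh)$. Its norm is at most a constant $M$. Let $\tilde x$ be the projection of $x(kh)+\alpha(\hat v-E^Tq)$ on $\mathcal X(D(kh))$. By Lemma 1,

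$$|\tilde x-x^*_k|^2\le\varepsilon_k^2-2\alpha\gamma\varepsilon_k+\alpha^2M^2 .$$

Step B1 projects the same point on $\mathcal X(D(kh+h))$. Each coordinate of a projection on a simplex is nondecreasing in the prescribed total. The two projections therefore differ by $O(|D(kh+h)-D(kh)|)$, and so do $x^*_k$ and $x^*_{k+1}$. By (6) this is $o(\alpha)$.

Consequently $\varepsilon_{k+1}\le\varepsilon_k-\alpha\gamma/4$ if $\varepsilon_k\ge\alpha M^2/\gamma$, and $\varepsilon_{k+1}\lesssim\alpha$ otherwise. At the first update after $t-N$ the error is $O(N)$. It thus becomes $O(\alpha)$ before time $t-2$ and remains so. Between updates $D$ moves by $o(\alpha)$. ∎

Let $\bar x=x^*(N\rho)$. Call the path $(i,j)$ *heavy* if $\bar x_{ij}>\theta/2$, and *light* otherwise. The room left for short calls is

$$y_{ij}(s)=x^*_{ij}(D(s))-a_{ij}(s).$$

*Lemma 3:* W.h.p., throughout $[t-1,t]$ we have $a_{ij}=0$ on light paths and $y_{ij}\ge\theta/4$ on heavy paths. Moreover, for $s\le s'$ in this interval,

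$$a_{ij}(s')-a_{ij}(s)\lesssim\sqrt{N(s'-s)\nu}+\nu .\tag{8}$$

*Proof:* Let $\pi(s)$ be the probabilities used in B2, and let $\bar\pi$ be their values at $x=\bar x$. We have

$$\sum_j(\bar x_{ij}-\theta)^+\ge N\rho_i-(J(i)+1)\theta\ge N\rho_i-S_i,$$

and the middle expression is of order $N$. Hence

$$|\pi(s)-\bar\pi|\lesssim\frac{|x(s)-\bar x|}{N},\qquad (N\rho_i-S_i)\bar\pi_{ij}\le(\bar x_{ij}-\theta)^+.\tag{9}$$

By Lemma 2, at any given late time $|x(s)-\bar x|\le c\sqrt{N\nu}$ w.h.p. Call an arrival *irregular* if this bound fails when it occurs. The expected number of irregular class-$i$ calls alive at some time in $[t-1,t]$ is at most

$$N\lambda_i\int_0^t\mathbf P\big(|x(s)-\bar x|>c\sqrt{N\nu}\big)\,\big(1-F_i(t-1-s)\big)\,ds .$$

Since $F_i$ has finite mean, this is $O(N^{1-p})$ for large $t$. So w.h.p. there are no such calls. Regular long calls are never assigned to light paths, which gives the first claim.

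Implement B2 by giving each call a uniform mark and cutting $[0,1]$ into consecutive intervals of lengths $\pi_{ij}$. By (9) there are deterministic intervals $I^-\subset I^+$, both of length $\bar\pi_{ij}+O(\sqrt{\nu/N})$, with the following property. A regular long call is assigned to $j$ if its mark is in $I^-$, and only if its mark is in $I^+$.

The alive long calls with marks in $I^+$ have a Poisson count. By (9) its mean is at most $(\bar x_{ij}-\theta)^++O(\sqrt{N\nu})$. Together with (6), this gives $y_{ij}\ge\min(\bar x_{ij},\theta)-O(\sqrt{N\nu})$, and the second claim follows.

Finally, $a_{ij}(s')-a_{ij}(s)$ is at most the number of long arrivals marked in $I^+$ minus the number of long ends marked in $I^-$. These Poisson counts have means differing by $O(\sqrt{N\nu}(s'-s)+1)$. The grid argument of Lemma 2 gives (8). ∎

Since $Ex^*\le R$, we have $R-Z\ge Ey$. Thus, on the event of Lemma 3,

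$$y\ge0,\qquad Z\le R,\qquad R^l-Z^l\gtrsim\theta\ \text{ on every link of a heavy path}.\tag{10}$$

Let $W_{\mathcal B}$ be the revenue of the algorithm. Define

$$e(t)=\max_{s\in[t-\delta,t]}|n(s)-x^*(D(s))|,$$

and let $\beta(t)$ be the number of long calls blocked during $(t-\delta,t]$. Both have second moments $O(N^2)$. Events of probability $N^{-p}$, with $p$ large, can therefore be ignored when estimating $\mathbf Ee(t)$ and $\delta^{-1}\mathbf E\beta(t)$.

*Lemma 4:*

1) W.h.p., whenever a short call is assigned to $(i,j)$ at a time $s\in[t-1,t]$, we have $b_{ij}(s)\le y_{ij}(s)+O(\alpha)$.

2) $W_{\rm rep}-W_{\mathcal B}\lesssim m+\limsup_{t\to\infty}\big(\mathbf Ee(t)+\delta^{-1}\mathbf E\beta(t)\big)$. This holds even if $W_{\mathcal B}$ is defined by a lower limit.

*Proof:* By (7), $\sum_j(n_{ij}-x_{ij})=O(\alpha)$. The smallest term is therefore at most $O(\alpha)$, and a second use of (7) gives part 1.

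For part 2, suppose that link $l$ blocks a short call in $(t-\delta,t]$, and let $s$ be the last such time. Then $Z^l(s)+U^l(s)\ge R^l-m-O(1)$, whereas $(En(s))^l\le R^l+O(e(t))$. The quantity $(En)^l-Z^l-U^l$ is the load on $l$ of the alive blocked short calls. So at time $s$ there are $O(e(t)+m)$ such calls. They include every short call that was blocked by $l$ and is alive at $t$.

Summing over links, the revenue rate at $t$ is at least $V(D(t))-O(e(t)+m)$, less the revenue of the alive blocked long calls. Given that a call is long, whether it is blocked is independent of its holding time. Each blocked long call therefore costs $O(1)$ in expectation. Averaging over time completes the proof. ∎

The vectors $n$ and $x^*(D)$ have equal class totals, and $n-x^*(D)=b-y$. Hence

$$e(t)\lesssim\max_{i,j}\ \max_{s'\in[t-\delta,t]}\big(b_{ij}(s')-y_{ij}(s')\big)^+.\tag{11}$$

We can now prove the main result.

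***Proposition 5:*** *Assume C1 and use the parameters (4). There are constants $c$ and $N_0$, independent of the capacities, such that for all $N\ge N_0$ and all $R\ge0$,*

$$W_{\rm off}-W_{\mathcal B}\le W_{\rm rep}-W_{\mathcal B}\le c\,N^{1/4}\ln^3N .$$

During the life of a short call, demand moves by up to about $\sigma:=\sqrt{N\delta\nu}=N^{3/8}\nu$. The proposition claims an average error much smaller than this. The reason is that a path with room $y$ can shed short calls at a rate of order $y/\delta$, which limits its error to order $\sigma^2/y$. The error approaches $\sigma$ only near a change of basis, and demand is seldom there.

*Proof:* We first quantify how fast short calls leave. Decisions up to time $s$ depend on the holding times only through the labels "short" and "long" and the ends that have already occurred. Given this information, the remaining lives of the alive short calls are independent. By C1, each ends within time $u\delta$ with probability at least $\kappa u$, where $\kappa=f_-/f_+$ and $0\le u\le1$.

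Let $\mathcal C(s)$ be the set of alive short calls assigned to a given path, or the set of those admitted on it. W.h.p. $|\mathcal C(s)|\lesssim\sqrt N\nu^2$. Hoeffding's inequality and the grid argument show that w.h.p., for all $s\in[t-1,t]$ and $u\in[0,1]$,

$$\#\{\text{calls of }\mathcal C(s)\text{ alive at }s+u\delta\}\le(1-\kappa u)|\mathcal C(s)|+O(\alpha).\tag{12}$$

We work on this event and those of Lemmas 2–4. We will also use the elementary bound

$$c\sigma\sqrt u-\kappa uy\lesssim\min(\sigma,\sigma^2/y)\qquad(0\le u\le1,\ y\ge0).\tag{13}$$

*The assignment error.* Fix $(i,j)$ and $s'\in[t-\delta,t]$. If $b_{ij}(s')=0$, the corresponding term in (11) vanishes. Otherwise, let $s=s'-u\delta$ be the last time up to $s'$ at which a short call was assigned to $(i,j)$. Then $u<1$. Lemma 4 and (12) give

$$b_{ij}(s')-y_{ij}(s')\le y_{ij}(s)-y_{ij}(s')-\kappa u\,y_{ij}(s)+O(\alpha).\tag{14}$$

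By (6), (8) and (13), the right side is at most a constant times

$$\alpha+\min\big(\sigma,\ \sigma^2/y_{ij}(s)\big).\tag{15}$$

On a heavy path this is $O(\alpha)$, since $\sigma^2/\theta\le\alpha$.

On a light path $y_{ij}=x^*_{ij}(D)$. Define

$$\Delta=\min\{|\phi\cdot D(t)+\chi\cdot R|:(\phi,\chi)\in\mathcal F,\ \phi\ne0\}.$$

By (6), both $D(s)$ and $D(s')$ lie in a ball of radius $O(\sigma)$ about $D(t)$. Suppose that $\Delta\ge c'\sigma$, with $c'$ a large constant. Then every affine function in the definition of $\Delta$ has absolute value at least $\Delta/2$ on this ball. By Lemma 1, $x^*_{ij}$ takes only finitely many values below $\Delta/2$ there. Being continuous, it is either constant on the ball or at least $\Delta/2$ throughout it.

In the first case the right side of (14) is at most $O(\alpha)$. In the second case (15) is $O(\alpha+\sigma^2/\Delta)$. If $\Delta<c'\sigma$, we use the bound $\sigma$ in (15). In all cases,

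$$e(t)\lesssim\alpha+\frac{\sigma^2}{\sigma+\Delta}.$$

The coordinates of $D(t)$ are independent, and their point probabilities are $O(N^{-1/2})$. For each $\phi\neq 0$, condition on all coordinates except one with $\phi_i\ne0$. This gives $\mathbf P(\Delta\le r)\lesssim(r+1)/\sqrt N$, uniformly in $R$. Summing over dyadic ranges of $\Delta$ between $\sigma$ and $\sqrt N$, we obtain

$$\mathbf Ee(t)\lesssim\alpha+\sigma^2\nu/\sqrt N\lesssim N^{1/4}\nu^3 .$$

*Long calls are not blocked.* Consider a long arrival at $s'\in(t-\delta,t]$ and a link $l$ on its path. This path is heavy. It suffices to show that $Z^l(s')+U^l(s')\le R^l$, where $Z^l(s')$ includes the new call. If $U^l(s')=0$, this follows from (10).

Otherwise, let $s=s'-u\delta$ be the last time a short call was admitted on $l$, so that $u<1$. Put $r=R^l-m-Z^l(s)$. Step B4 gives $U^l(s)\le r$, and (10) gives $r\gtrsim\theta$. By (8), (12) and (13),

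$$Z^l(s')+U^l(s')\le Z^l(s)+c\sigma\sqrt u+(1-\kappa u)r+O(\alpha)\le R^l-m+O(\alpha).$$

This is below $R^l$ because $m=\alpha\nu$. So $\beta(t)=0$ w.h.p., and Lemma 4 gives the result. ∎

Without a density we lose (12), but a weaker bound survives.

***Proposition 6:*** *Assume C2 and use the parameters (5). Then, uniformly in $R\ge0$,*

$$W_{\rm rep}-W_{\mathcal B}\lesssim\sqrt N\,\delta^{1/4}=o(\sqrt N).$$

*Proof:* Let $\Omega$ be the maximum of $|D(s')-D(s)|+|a(s')-a(s)|$ over $s,s'\in[t-2\delta,t]$. Between assignments of short calls, $b_{ij}$ cannot increase. So Lemma 4 and (11) give $e(t)\lesssim\alpha+\Omega$ w.h.p.

Suppose that link $l$ blocks a long call in $(t-\delta,t]$, for the last time at $s'$. By (10), $U^l(s')>0$. Comparison with the last short admission on $l$ gives $Z^l(s')+U^l(s')\le R^l-m+c\Omega$. The true load at $s'$ is at least $R^l-O(1)$. All long calls blocked by $l$ since $t-\delta$ are still alive, and they count in $Z^l$ but not in the true load. Hence w.h.p.

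$$\beta(t)\lesssim(c\Omega-m/2)^+.\tag{16}$$

To estimate $\Omega$, let $\bar a$ be the counts obtained by applying the fixed probabilities $\bar\pi$ to the marks of Lemma 3. Then $\Omega\lesssim\Omega_1+\Omega_2$. Here $\Omega_1$ is defined like $\Omega$ with $\bar a$ in place of $a$. The variable $\Omega_2$ counts the long calls that start or end in $[t-2\delta,t]$ and whose two assignments differ.

Each coordinate of $D$ or $\bar a$ is a difference of two Poisson processes, whose mean increments on this window differ by at most $1$. Doob's inequality gives $\mathbf E\Omega_1^4\lesssim(N\delta)^2$.

Count the calls of $\Omega_2$ in order of arrival. The compensator is at most

$$cN\sum_i\int_0^t|\pi(s)-\bar\pi|\,w_i(s)\,ds,$$

where $w_i(s)$ is the probability that a class-$i$ call arriving at $s$ starts or ends in the window. We have $\int w_i\le4\delta$. By (7) and (9), $|\pi(s)-\bar\pi|$ has $L^2$ norm $O(N^{-1/2})$ at late times, and the contribution of early times vanishes as $t\to\infty$. By Minkowski's inequality the compensator has $L^2$ norm $O(\sqrt N\delta)$. The compensated count has variance equal to the mean of the compensator. Since $\sqrt N\delta\ge1$, we get $\mathbf E\Omega_2^2\lesssim N\delta^2$.

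It follows that $\mathbf Ee(t)\lesssim\alpha+\sqrt{N\delta}\lesssim m$. By (16),

$$\delta^{-1}\mathbf E\beta(t)\lesssim1+\frac{\mathbf E\Omega_1^4}{\delta m^3}+\frac{\mathbf E\Omega_2^2}{\delta m}\lesssim\sqrt N\,\delta^{1/4}.$$

Now apply Lemma 4. ∎

***Corollary 7:*** *Assume C2, and let $R=NR_0+\sqrt NR_1+o(\sqrt N)$ with $R_0>0$. Let $V_0$ and $\mathcal P$ be the value and the solution set of the dual program*

$$\min\Big\{u\cdot\rho+q\cdot R_0:\ u,q\ge0,\ \ u_i+\sum_lE^l_{ij}q^l\ge v_{ij}\text{ for all }i,j\Big\}.$$

*Let $G_1,\dots,G_I$ be independent standard normal variables. Then $W_{\rm on}$, $W_{\rm off}$ and $W_{\rm rep}$ all equal*

$$NV_0+\sqrt N\;\mathbf E\min_{(u,q)\in\mathcal P}\Big(\sum_iu_i\sqrt{\rho_i}\,G_i+q\cdot R_1\Big)+o(\sqrt N).\tag{17}$$

*Proof:* By (3) and Proposition 6, it suffices to treat $W_{\rm rep}$. By duality, $V(D)$ is the minimum of $u\cdot D+q\cdot R$ over the finitely many dual vertices. In $(V(D)-NV_0)/\sqrt N$, the terms of vertices outside $\mathcal P$ tend to $+\infty$ in probability. The others converge jointly by the central limit theorem, and $\mathcal P$ is the convex hull of their vertices. The ratio is bounded in absolute value by $c(1+|D-N\rho|/\sqrt N)$, so its expectation converges. ∎

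*Remark:* Take one link with capacity $N$, offered load $N$ and $E=v=1$. Then (17) is $N-\sqrt{N/(2\pi)}+o(\sqrt N)$. Proportional routing admits every call that fits, and by Erlang's formula it earns $N-\sqrt{2N/\pi}+o(\sqrt N)$. Its loss is asymptotically twice the optimal loss.

## V. Lower Bounds

In this section there is one link of integer capacity $N$ and one class, with $\rho=1$ and $E=v=1$. Put $Y(t)=D(t)-N$, and let $Q(t)$ count the alive rejected calls. A schedule is feasible exactly when $Q\ge Y$ at all times. Its idle capacity is $Q-Y$, and its revenue rate is $D-Q$. We work on $[0,\mathcal T]$, where the integer $\mathcal T$ is large given $N$.

First let the holding times be exponential with mean $1$. Divide time into *slots* of length

$$\tau=1\big/\big\lfloor\sqrt{N/\nu}/40\big\rfloor .$$

For a constant $c_0\ge1$, put $k_0=\lceil c_0\sqrt\nu\,\rceil$ and $H=2^{-k_0}N^{1/4}$. A slot is *tight* if the idle capacity is at most $H$ at some time in it. The next two lemmas show that a good online policy has few tight slots, and that any schedule with few tight slots can be improved.

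*Lemma 8:* For every $\eta>0$ there is a $c_0$ such that the following holds for large $N$ and $\mathcal T$. If an online policy satisfies $\mathbf E\int_0^{\mathcal T}Q\le2\sqrt N\,\mathcal T$, then its expected fraction of tight slots is at most $\eta$.

*Proof:* For $1\le k\le k_0$ let $u_k=4^kH^2/N$. Then $\sqrt{Nu_k}=2^kH$ and $u_k\le N^{-1/2}\le\tau$. Define

$$\varphi(r)=\sum_{k=1}^{k_0}\frac{\mathbf 1\{0<r\le u_k\}}{2^kH}.$$

We have $\varphi\le1$ and $N\int\varphi^2=\sum_{k,k'}2^{-|k-k'|}\le3k_0$.

Fix a slot. The policy knows when earlier calls will end, so we need a bound on those ends that holds at every time in the slot. The future ends of calls that arrived before the slot form a Poisson process of intensity at most $N$. Add independent points to obtain a process $\Pi$ of intensity $N$. It is independent of later arrivals, and we include it in the history at the start of the slot. Put

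$$X_k(s)=\frac{\Pi(s,s+u_k]-Nu_k}{2^kH}.$$

For fixed $s$,

$$\mathbf E\exp\Big(\sum_kX_k(s)\Big)=\exp\Big(N\int(e^\varphi-1-\varphi)\Big)\le e^{3k_0}.$$

A grid of mesh $H^2/N$ has at most $e^{2k_0}$ points in the slot. So with probability at least $1-e^{-k_0}$, we have $\sum_kX_k\le6k_0$ at all grid points.

By Chernoff's bound, with probability $1-o(1)$, $\Pi$ deviates from its mean by $O(H\sqrt\nu)$ on every interval of length at most $H^2/N$ in this slot and the next. Moving $s$ to a neighboring grid point then changes $\sum_kX_k$ by $O(\sqrt\nu)$. Hence, for an absolute constant $M$, with probability $1-o(1)$,

$$\sum_kX_k(s)\le Mk_0\quad\text{for all }s\text{ in the slot}.\tag{18}$$

Let $\zeta$ be the first time in the slot at which the idle capacity is at most $H$. Let $\mathcal E$ be the event that $\zeta$ exists and (18) holds. This event is determined by the history at the stopping time $\zeta$.

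Write the number of arrivals in $(\zeta,\zeta+u_k]$ as $Nu_k+2^kH\xi_k$, and let $A_k$ of them be rejected. Let $\Theta$ count the calls that both arrive and end within this slot and the next. Then $\mathbf E\Theta=O(\nu)=o(H)$. Feasibility at time $\zeta+u_k$ forces

$$\frac{A_k+\Theta}{2^kH}\ge(\xi_k-X_k(\zeta)-1)^+ .$$

The $\xi_k$ are standardized Poisson variables, independent of the history at $\zeta$. Let $\psi(x)=\mathbf E(G-x-1)^+$ with $G$ standard normal. Since $Nu_k\ge H^2\to\infty$, the central limit theorem in the $L^1$ Wasserstein distance gives $\mathbf E(\xi_k-x-1)^+\ge\psi(x)-o(1)$, uniformly in $x$ and $k$. The function $\psi$ is positive, convex and decreasing. Jensen's inequality and (18) therefore give

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{\text{rejected}}\varphi(s-\zeta)\Big]=\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_k\frac{A_k}{2^kH}\Big]\ge\tfrac12\psi(M)k_0\mathbf P(\mathcal E)-o(1).$$

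The first sum runs over the rejected calls with arrival time $s\in(\zeta,\zeta+u_{k_0}]$.

For $\epsilon>0$, a call with holding time $T$ satisfies $T\ge\epsilon\varphi-(\epsilon\varphi-T)^+$. The density of $T$ is at most $1$. Summed over *all* arrivals after $\zeta$, the terms $(\epsilon\varphi(s-\zeta)-T)^+$ thus have conditional mean at most $\tfrac12\epsilon^2N\int\varphi^2\le\tfrac32\epsilon^2k_0$. Taking $\epsilon=\psi(M)/6$, we get

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{\text{rejected}}T\Big]\ge\frac{\psi(M)^2}{24}\,k_0\,\mathbf P(\mathcal E)-o(1).$$

Sum this over all slots but the last. Each call is counted at most twice. The expected total holding time of rejected calls is at most $2\sqrt N\mathcal T+N$. The expected fraction of tight slots is therefore $O(\sqrt N\tau/k_0)+o(1)=O(1/c_0)+o(1)$. ∎

*Lemma 9:* There are absolute constants $\eta,c_1>0$ such that the following holds for large $N$ and $\mathcal T$. If the expected fraction of tight slots of a schedule is at most $\eta$, then the best schedule in hindsight earns at least $c_1H\mathcal T$ more in expectation.

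The proof is a direct construction and is given in the Appendix.

***Proposition 10:*** *Consider the single link with capacity $N$, arrival rate $N$ and exponential holding times of mean $1$. There is a constant $c$ such that, for large $N$,*

$$W_{\rm off}-W_{\rm on}\ge N^{1/4}e^{-c\sqrt{\ln N}}.$$

This applies to every online policy, including centralized and randomized ones that know the traffic statistics.

*Proof:* Take $\eta$ from Lemma 9 and then $c_0$ from Lemma 8. If a policy has $\mathbf E\int_0^{\mathcal T}Q\le2\sqrt N\mathcal T$, the two lemmas show that its regret is at least $c_1H\mathcal T$.

Otherwise, compare it with algorithm $\mathcal B$. In the stationary limit $\mathbf EY^+\le\sqrt N/2$. So by Proposition 5, which holds for the lower limit of revenue, $\mathcal B$ has $\mathbf E\int_0^{\mathcal T}Q\le\sqrt N\mathcal T$. The regret of the policy is then at least $\sqrt N\mathcal T$. Let $\mathcal T\to\infty$. ∎

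Finally, C2 cannot be dropped from Proposition 6 or Corollary 7.

***Proposition 11:*** *On the single link with capacity $N$ and offered load $N$, suppose that $F(t_1)=0$ for some $t_1>0$. Then $W_{\rm rep}-W_{\rm off}\gtrsim\sqrt N$.*

*Proof:* For any schedule, let $\bar g$ be the time average of $\mathbf E(Q-Y^+)$. We must bound $\bar g$ from below, and may assume that $\bar g\le\sqrt N$. The time average of $\mathbf EQ$ is then at most $2\sqrt N$. Every rejected call lives at least $t_1$, so the long-run rejection rate is at most $2\sqrt N/t_1$.

Fix $u\in(0,t_1)$. Since $Q\ge Y^+$,

$$\big(Y^+(t+u)-Y^+(t)\big)^+\le Q(t)-Y^+(t)+\#\{\text{rejections in }(t,t+u]\}.$$

Write $D(t)=A_0+A_1$ and $D(t+u)=A_0+A_2$, where $A_0$ counts the calls alive at both times. These three Poisson variables are independent. Their limiting means are $N-w$, $w$ and $w$, where $w=N\lambda u$. For large $N$, the event

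$$A_0\ge N-w,\qquad w\le A_1\le w+\sqrt w,\qquad A_2\ge w+2\sqrt w$$

has probability at least an absolute constant $c>0$. On this event $Y^+(t+u)-Y^+(t)\ge\sqrt w$. Thus, as $\mathcal T\to\infty$,

$$\bar g\ge\sqrt N\big(c\sqrt{\lambda u}-2u/t_1\big)-o(1).$$

Choose $u$ to be a small constant. ∎

## VI. Concluding Remarks

When holding times are declared and can be arbitrarily small, rerouting, preemption and knowledge of the future are together worth only $o(\sqrt N)$. Under the density condition their value is $O(N^{1/4}\ln^3N)$, and knowledge of the future alone can be worth $N^{1/4-o(1)}$.

The results are asymptotic, for a fixed network without feedback delay. The constants depend on the routing matrix, and the logarithmic factors were chosen to simplify the proofs. It is also essential that revenue accrues per unit time. The algorithm may reject many short calls, so it does not minimize the number of lost calls. We have not determined the sharp exponent for densities that vanish at zero, or the $\sqrt N$ coefficient for holding times bounded away from zero.

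## Appendix: Proof of Lemma 9

Allow each call to be rejected with a weight in $[0,1]$. The capacity constraints form an interval matrix, which is totally unimodular [16]. Fractional schedules therefore earn no more than the best integral one.

Let $\Lambda=N^{1/4}\sqrt\nu$ and $\Gamma=B\Lambda$, where $B$ is a large integer constant. For the slot $w=[w\tau,(w+1)\tau)$ put

$$g_w=\Big(\max_{\text{slot }w}Y-\Gamma\,\mathbf 1\{w\text{ is not tight}\}\Big)^+ .$$

We will construct weights whose alive total $Q'$ satisfies

$$Q'\ge g_w\text{ on each slot }w,\qquad \mathbf E\int_0^{\mathcal T}Q'\le\mathbf E\int_0^{\mathcal T}Y^+-\Lambda\mathcal T.\tag{19}$$

This suffices. Mix the given schedule with the new weights, giving the latter the share $\vartheta=H/(H+\Gamma)$. On tight slots both are feasible. On the other slots the mixture has idle capacity at least $(1-\vartheta)H-\vartheta\Gamma=0$. Since $Q\ge Y^+$ and $H\le\Lambda$, the expected gain is at least $\vartheta\Lambda\mathcal T\ge H\mathcal T/(B+1)$.

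*Normal blocks.* For $w\le w'$, let *cell* $(w,w')$ consist of the calls that arrive in slot $w-1$ and end in slot $w'+1$. These calls cover the slots $w,\dots,w'$. Divide time into unit blocks. A block is *normal* if

- $Y\le\sqrt N\nu$ and (6) hold on it, and
- every cell lying within distance $1$ of it contains at least $8\nu$ calls.

Each such cell has a Poisson count with mean at least $N\tau^2e^{-3}\ge79\nu$. With suitable constants in (6), a late block is therefore normal with probability at least $1-N^{-10}$.

For a block that is not normal, give weight $1$ to every call alive in it. By the Cauchy–Schwarz inequality, this costs $O(1)$ per late block in expectation. Do the same for the early blocks and the last block, at a total cost independent of $\mathcal T$.

*The weights for a normal block.* For every integer $w$ define

$$r_w=\max_{w'\text{ in the block}}\Big[\big(\sqrt{g_{w'}}-\sqrt\nu\,|w-w'|\big)^+\Big]^2.\tag{20}$$

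Then $r_w\ge g_w$ in the block, and $|\sqrt{r_w}-\sqrt{r_{w-1}}|\le\sqrt\nu$. Also $r_w=0$ more than $N^{1/4}$ slots away from the block, and these slots span a time $o(1)$.

Maintain a mass $r_w$ during slot $w$ as follows. When $r$ increases, add new mass. When it decreases, remove the same fraction of all the mass present. Write $p_w=(r_w-r_{w-1})^+$ and $p'_{w}=(r_w-r_{w+1})^+$. Both are at most $2\sqrt{\nu r_w}$.

In a slot $w'\ge w$, the mass added at the start of $w$ makes up a share at most $\min(p_w/r_w,\ p_w/r_{w'})$ of the total. The mass added at the start of $w$ and removed at the end of $w'$ is thus at most

$$\frac{p_w\,p'_{w'}}{\sqrt{r_wr_{w'}}}\le4\nu .$$

Spread this mass evenly over the calls of cell $(w,w')$. Each receives weight at most $1/2$, and at most two blocks use any cell. Add the weights from all normal blocks, leaving at $1$ any weight already set to $1$. This proves the first part of (19).

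*The cost of a normal block.* Its contribution to $\int Q'$ is at most $\tau\sum_wr_w+2\tau\sum_wp_w$. Let $g^*$ be the largest $g_w$ in the block. Doob's inequality, applied to the processes of arrivals and ends, gives $\mathbf E(g^*)^2\lesssim N$. The second sum is $O(\sqrt{\nu g^*})$. The slots outside the block contribute $O(\tau (g^*)^{3/2}/\sqrt\nu)$ to the first sum. Both have expectation $O(\Lambda)$.

Now fix a slot $w$ in the block, and write $y=Y(w\tau)$. Consider a term of (20), with $g=g_{w'}$ and $k=|w-w'|$. It is at most

$$\big(g-k\sqrt{\nu g}\big)^+.\tag{21}$$

Define

$$M_w=\max_{w'\text{ in the block}}\Big(\max_{\text{slot }w'}Y-y-N^{1/4}|w-w'|\Big).$$

Let $\tilde\Pi$ be a compensated Poisson process of rate at most $N$. For $0<b\le N$, the exponential martingale gives $\mathbf P(\sup_{u\ge 0}(\pm\tilde\Pi(u)-bu)\ge z)\le e^{-bz/N}$. Apply this with $b=N^{1/4}/(2\tau)$ to arrivals and to ends, forwards and backwards from $w\tau$. On a late block their mean counts differ by at most $1$. We obtain

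$$\mathbf EM_w\lesssim N^{1/4}+N^{3/4}\tau\lesssim\Lambda .$$

We claim that, with a constant independent of $B$,

$$\mathbf E\big[(r_w-y^+)^+;\ \text{the block is normal}\big]\lesssim\Lambda.\tag{22}$$

Only terms with $g>y^+$ matter. For these, (6) gives $g\le y+c\sqrt{N\tau\nu(k+1)}$. The point probabilities of $y$ are $O(N^{-1/2})$. There are three cases.

1) Suppose $g\ge\sqrt N/\nu$. Then (21) is at most $(g-kN^{1/4})^+\le y^++M_w$.

2) Suppose $1\le y<g<\sqrt N/\nu$. Then (21) exceeds $y$ by at most
$$\max_{k\ge0}\big(c\sqrt{N\tau\nu(k+1)}-k\sqrt{\nu y}\big)\lesssim N^{1/4}\nu^{3/4}+\nu\sqrt{N/y}.$$
Summing over the integers $1\le y\le\sqrt N/\nu$ with weights $O(N^{-1/2})$ gives $O(\Lambda)$.

3) Suppose $y\le0$. A positive term requires $\nu k^2<g\le c\sqrt{N\tau\nu(k+1)}-|y|$. Then $k\lesssim N^{1/6}$ and $g+|y|\lesssim N^{1/3}\nu$. The expected contribution is $O(N^{1/6}\nu^2)$.

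This proves (22).

*The saving.* Call $w$ *favorable* if its block is normal, $y\ge2\sqrt N$, $M_w\le\Gamma/2$, and no slot within $2B$ slots of $w$ is tight. We show that then $r_w\le y-\Gamma/2$.

Terms with $g\le\sqrt N$ satisfy this bound for large $N$. Any other term is at most $(g-k\Lambda)^+$ by (21), and

$$g-k\Lambda\le y+\Gamma/2-k\Lambda/2-\Gamma\,\mathbf 1\{w'\text{ is not tight}\}.$$

Either $w'$ is not tight, or $k>2B$ and hence $k\Lambda/2\ge\Gamma$. The bound follows in both cases.

For large $N$ and late slots, $\mathbf P(y\ge2\sqrt N)>0.02$. Markov's inequality gives $\mathbf P(M_w>\Gamma/2)\lesssim1/B$. Take $\eta=0.001/(4B+1)$. For large $B$, the expected fraction of favorable slots is then at least $0.01$. Combining this with (22) and the other costs,

$$\frac1{\mathcal T}\,\mathbf E\int_0^{\mathcal T}(Q'-Y^+)\le c\Lambda-\frac{B\Lambda}{200}$$

for large $\mathcal T$, where $c$ does not depend on $B$. Choosing $B\ge200(c+1)$ proves (19). ∎
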